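\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\bo}{\mathcal{O}}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\LD}{\Lambda_\Delta}
\newcommand{\LT}{\Lambda_T}

\title{A Farewell to Most Micro-Arms:\\ The Optimal Regret of Giving Up under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Farewell to Arms game of Sharoff, Mehta, and Ganti, an agent with time budget $T$ repeatedly selects one of $K$ task types and one of $D$ waiting times, and abandons any task that outlasts its waiting time. Their algorithm, Wait-UCB, has regret $\bo((KD^3/\Delta)\log T)$ for minimum gap $\Delta$. Its analysis needs only bandit feedback, that is, unbiased reports of the reward and duration of each pull. We determine, up to constant factors, how far the guarantee can be improved with this feedback. The optimal worst-case coefficient of $\log T$ is $K\min\{D,\log(1/\Delta)\}^2/\Delta$, and the minimax regret is $\sqrt{KT}\min\{D,\log(T/K)\}$. If the reports are exact, but the learner must remain consistent for all unbiased reports, then the square in the first rate becomes a first power. The lower bounds come from one family of instances with unit rewards and mean delay at most $3$, and two index algorithms match them. We also prove that the cubic dependence on $D$ is tight for Wait-UCB itself.
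\end{abstract}

\section{Introduction}

An agent that may give up on its actions must learn how patient to be. Every possible waiting time is one more option to explore, and the long ones are both expensive to try and hard to evaluate. It would seem that merely being allowed to wait longer should make learning much slower.

Take an employer who posts tasks to a crowdsourcing platform and withdraws each task that is unfinished after a chosen number of minutes. For each deadline, the employer keeps a ledger of the value received and the time billed. The bills are correct on average, although they may be coarse. Suppose the platform raises the longest permitted deadline from ten minutes to ten hours. How much more must the employer lose while finding the best deadline?

This is a question about the \emph{Farewell to Arms} (F2A) framework of \citet{sharoff}, in which there are $K$ macro-arms (task types), each with $D$ micro-arms (waiting times). They proved that their algorithm Wait-UCB has regret $\bo((KD^3/\Delta)\log T)$, improving to $\bo((KD^2/\Delta)\log T)$ when mean waiting times are small. They asked whether the analysis of Wait-UCB could be sharpened, and whether a single bound could dominate both theirs and those of general budgeted bandit algorithms. They also observed that their algorithm uses only bandit feedback, although an exactly observed delay says something about other waiting times too.

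We find the limits of bandit feedback. It removes all polynomial dependence on $D$, even when no observation can be reused for another waiting time. It does not reduce the problem to a $K$-armed bandit, however. The role of $D$ is taken over by
\[
\LD:=\min\{D,\log(e/\Delta)\}\qquad\text{and}\qquad \LT:=\min\{D,\log(eT/K)\}.
\]
Our contributions are listed below. The matching lower bounds require that $D\ge9$, that $\Delta$ be below an absolute constant, and that $T/K$ be above one.
\begin{itemize}
\item Under bandit feedback, the best worst-case problem-dependent regret of a consistent learner is $\Theta((K\LD^2/\Delta)\log T)$ (Theorems~\ref{thm:gap-lower} and~\ref{thm:gap-upper}). Thus the $D^2/\Delta$ bound of \citeauthor{sharoff} for small mean waiting times has the optimal order precisely when $\Delta$ is exponentially small in $D$.
\item When these learners play the original game, with exact observations, the optimal rate is $\Theta((K\LD/\Delta)\log T)$. One algorithm attains both rates.
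\item The minimax regret under bandit feedback is $\Theta(\LT\sqrt{KT})$ (Theorems~\ref{thm:mm-lower} and~\ref{thm:mm-upper}). For one macro-arm and large $D$, this is $\sqrt T\log T$, with the logarithm outside the square root.
\item The leading term in the regret bound of Wait-UCB is tight, up to a constant factor, on every instance, and it can be of order $KD^3/\Delta$ (Theorem~\ref{thm:wait}).
\end{itemize}

\section{The Farewell to Arms framework with bandit feedback}

\subsection{The game}

An \emph{instance} $Q$ assigns to each $k\in[K]$ a law $Q_k$ for a potential reward and a delay, $(V,\tau)\in[0,1]\times[D]$. In epoch $s$, the learner pulls a pair $a_s=(k,j)\in[K]\times[D]$ and a fresh task $(V,\tau)\sim Q_k$ is drawn. The pull earns $r_s=V\ind{\tau\le j}$ and takes $c_s=\min\{\tau,j\}$ units of time. Put $t_n:=c_1+\dots+c_n$. The reward $r_s$ is credited if $t_s\le T$. The pseudo-regret $R_T$ is the expected credited reward of the best constant policy minus that of the learner. Throughout, $T$ is an integer with $T\ge\max\{K,D,2\}$.

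Let $\rho_a$ and $\mu_a$ be the mean reward and mean duration of a pull of $a$, and define
\[
g_a:=\frac{\rho_a}{\mu_a},\qquad g:=\max_a g_a,\qquad \Delta_a:=g-g_a,\qquad d_a:=\mu_a\Delta_a=g\mu_a-\rho_a .
\]
We have $g\le1$, and we may assume $g>0$. An instance has \emph{gap at least} $\Delta\in(0,1]$ if every positive $\Delta_a$ is at least $\Delta$. The first lemma says that $d_a$ is the regret of one pull.

\begin{lemma}\label{lem:regret}
Let $N:=\min\{n:t_n\ge T\}$, so that $N\le T$. For every learner:
\begin{enumerate}
\item[(i)] $R_T\le1+\E\sum_{s\le N}d_{a_s}$;
\item[(ii)] if all delays are at most $D_0$, then $R_T\ge\E\bigl[\ind{t_n\le T-D_0}\sum_{s\le n}d_{a_s}\bigr]-1$ for every $n$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:basic}.

\subsection{Meters}

A \emph{meter} attaches to each pull of $a=(k,j)$ a report $(X,Y)$ such that
\begin{equation}\label{eq:meter}
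X\in[0,1],\qquad Y\in[1,j],\qquad \E X=\rho_a,\qquad \E Y=\mu_a .
\end{equation}
The joint law of $(V,\tau,X,Y)$ depends only on $a$, and every pull uses an independent copy. An \emph{environment} is an instance together with a meter. A learner knows $K$, $D$, and $T$, and chooses each pair using its earlier pairs, their reports, and its own randomness. It has no other clock. In the proofs, we let it keep choosing pairs after the budget has run out.

Two meters will be important.

\paragraph{The exact meter.} Here $(X,Y)=(r_s,c_s)$. This is the original F2A game.

\paragraph{The rounding meter.} Here $X=r_s$, and the duration is rounded at random to an endpoint of its range: $Y=j$ with probability $(c_s-1)/(j-1)$, and $Y=1$ otherwise. For $j=1$ we set $Y=1$. A platform would produce such bills by checking once, at an undisclosed random time, whether the task is still running.

\medskip
A learner is \emph{consistent} if $R_T=o(T^\alpha)$ for every $\alpha>0$ in every environment. Condition~\eqref{eq:meter} is exactly what \citet{sharoff} use about their observations. Their bound on the number of suboptimal pulls rests on a concentration inequality for arbitrary i.i.d.\ pairs in $[0,1]\times[1,j]$, so it applies to every meter, and Wait-UCB is consistent. Our lower bounds limit every improvement that keeps this generality. They do not apply to a learner that is promised the exact meter and may fail without it.

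\section{Related work}

If the pairs are treated as unrelated arms, F2A is a bandit problem with one knapsack constraint \citep{bwk}. Logarithmic bounds for that problem include those of \citet{xia16} and \citet{fj}, with which \citet{sharoff} compare their own. \citet{cayci20a} obtained variance-dependent upper bounds, along with a lower bound in the style of \citet{lai}. All of these upper bounds sum over every suboptimal arm. The lower bound changes one arm while holding the others fixed. In F2A, by contrast, the $D$ micro-arms are generated by one law, and this limits how many can be hard at once.

The closest other work is that of \citet{cayci19,cayci20b} on bandits whose tasks can be interrupted and restarted, a line that goes back to restart strategies for Las Vegas algorithms \citep{luby}. The algorithms of \citet{cayci20b} reuse each exact observation for all shorter waiting times. Their bound for UCB-RB is quadratic in the largest waiting time, and their bound for UCB-RM replaces this dependence with coefficients of variation and kurtoses. Our upper bounds involve no such quantities and need no exact observations. We know of no earlier lower bound that identifies the dependence on $D$ under bandit feedback.

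Several of our tools are borrowed. Lemma~\ref{lem:structure} quantifies the principle that one should wait only while the residual reward rate is high enough \citep[see][Theorem~5]{cayci20b}. Making many thresholds equally good and then improving one of them is the method of \citet{kl} for posted prices. The changes of measure follow \citet{lai} and \citet{auer}. Randomized rounding of costs appears in the algorithm of \citet{xia15}. Our first algorithm uses empirical second moments, as in \citet{ams}. The second is a form of optimistic initialization, and its bonus resembles the one of \citet{slzz}, which is inversely proportional to the number of pulls.

\section{How many waiting times matter}\label{sec:structure}

\subsection{Waiting very long cannot help much}

Rewards are at most $1$. If it is optimal to keep waiting for a task, the expected remaining wait must therefore be at most $1/g$. This holds at every age below the optimal waiting time, which forces exponential decay.

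\begin{lemma}\label{lem:structure}
Fix a pair $(k,j)$ and put $\mu_{k,0}:=0$.
\begin{enumerate}
\item[(i)] For $0\le i\le j$, we have $\mu_{k,j}-\mu_{k,i}\le(1-g)^i\mu_{k,j}+d_{k,j}/g$.
\item[(ii)] If $(k,j)$ is optimal, then $\Delta_{k,i}\le4ge^{-gi/2}$ for $1\le i\le\min\{j+1,D\}$.
\item[(iii)] Under $Q_k$, we have $\E[\min\{\tau,j\}^2]\le2(\mu_{k,j}+jd_{k,j})/g$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:basic}. The lemma explains the rates. By part (ii), only waiting times up to $J\approx\min\{D,g^{-1}\log(1/\Delta)\}$ need to be tried. To compare waiting time $j$ with the rate $g$, a learner averages $gY-X$, whose variance per unit of time is at most $g+g^2j$. These variances sum to at most $gJ+(gJ)^2$, which is $\bo(\LD^2)$ whatever the value of $g$.

\subsection{A family of hard instances}\label{sec:hard}

We now build instances on which all of this variance must be paid for. Fix an integer $M\ge3$ with $2M+3\le D$, put $\sigma:=6^{-M}$, and let $V\equiv1$. The \emph{base law} has survival function $S(t)=\Pr(\tau>t)$ given by
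\begin{gather*}
S(2m)=6^{-m}\quad(0\le m\le M),\qquad S(2m+1)=\tfrac23\,6^{-m}\quad(0\le m<M),\\
S(2M+1)=S(2M+2)=\sigma,\qquad S(2M+3)=0 .
\end{gather*}
Under this law, the waiting times $2,4,\dots,2M$ all have rate $1/2$, and the others are worse.

For $j\in\mathcal J:=\{2,4,\dots,2M-2\}$, a \emph{spread of size $\eta$ at $j$} moves probability $\eta$ from $j$ to $j-1$, and probability $\eta$ from $j+1$ to $j+2$. It lowers $S(j-1)$ by $\eta$ and raises $S(j+1)$ by $\eta$. Since $\rho_i=1-S(i)$ and $\mu_i=\sum_{t<i}S(t)$, its effect on the means is
\begin{equation}\label{eq:spread}
\begin{array}{c|cccc}
i& j-1& j& j+1&\text{other}\\\hline
\text{change in }\rho_i&+\eta&0&-\eta&0\\
\text{change in }\mu_i&0&-\eta&-\eta&0
\end{array}
\end{equation}
The spread improves waiting time $j$ without changing its reward. To notice this by pulling $j$, the learner must rely on the reported durations, which have variance of order $j$ under the rounding meter. The rewards at $j\pm1$ do reveal the spread, but those waiting times are too costly to serve as a shortcut.

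A \emph{hard instance} is obtained by giving every macro-arm $k$ the base law and then applying a spread of size $\eta_{k,j}\in[0,\sigma^3]$ at each $j\in\mathcal J$. Set $\eta_{k,2M}:=0$, and write $G_n:=\E\sum_{s\le n}d_{a_s}$.

\begin{lemma}\label{lem:hard}
Every hard instance is well defined, has mean delays at most $3$, and satisfies the following.
\begin{enumerate}
\item[(i)] For even $j\le2M$, we have $\eta_{k,j}/4\le g_{k,j}-1/2\le\eta_{k,j}/2$.
\item[(ii)] For all other $j$, we have $g_{k,j}<1/2$ and $d_{k,j}\ge\sigma/4$.
\item[(iii)] If $T\ge6M+9$ and $n=\lfloor T/6\rfloor$, then $R_T\ge G_n-C_1$ for every learner and meter, where $C_1$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:info}
Suppose two hard instances differ only in $\eta_{k,j}$, by an amount $\eta$. Under the rounding meter, the KL divergence between their report laws is at most $12\eta^2/j$ for $(k,j)$, at most $12\eta^2/\sigma$ for $(k,j\pm1)$, and zero for all other pairs.
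\end{lemma}
Both lemmas are proved in Appendix~\ref{app:hard}.

\section{Lower bounds on the regret}

\subsection{Lower bounds for all learners}

\begin{theorem}\label{thm:gap-lower}
There are absolute constants $\kappa,\Delta_0>0$ such that the following holds for all $K\ge1$, $D\ge9$, and $\Delta\in(0,\Delta_0]$. There is an instance with $V\equiv1$, mean delays at most $3$, a unique optimal pair, and minimum gap $\Delta$, on which every consistent learner satisfies
\[
\liminf_{T\to\infty}\frac{R_T}{\log T}\ \ge\
\begin{cases}
\kappa K\LD^2/\Delta&\text{under the rounding meter},\\
\kappa K\LD/\Delta&\text{under the exact meter}.
\end{cases}
\]
\end{theorem}

The next bound needs no consistency assumption, and it holds even if the learner knows which meter is in use.

\begin{theorem}\label{thm:mm-lower}
There are absolute constants $\kappa,C_0>0$ such that, for all $K\ge1$, $D\ge9$, and $T\ge C_0K$, every learner has
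\[
R_T\ge\kappa\LT\sqrt{KT}
\]
on some hard instance under the rounding meter.
\end{theorem}
The proofs are in Appendices~\ref{app:gap-lower} and~\ref{app:mm-lower}. We have not optimized the constants.

\subsection{A lower bound for Wait-UCB}

Let $N_a(s)$ be the number of pulls of $a=(k,j)$ in the first $s$ epochs, and let $\hat g_a(s)$ be their total reward divided by their total duration. After epoch $s$, Wait-UCB pulls a pair that maximizes
\[
\hat g_a(s)+\frac{8(j-1)}3\,\frac{\log s}{N_a(s)}+\sqrt2\bigl(\sqrt{j-1}+1\bigr)\sqrt{\frac{\log s}{N_a(s)}} ,
\]
where unpulled pairs have infinite index. The leading term in the bound of \citet{sharoff} is of order
\begin{equation}\label{eq:smg}\tag{SMG}
\sum_{a=(k,j):\,\Delta_a>0}\frac{j\mu_a}{\Delta_a}\,\log T .
\end{equation}
No sharper analysis of this algorithm is possible.

\begin{theorem}\label{thm:wait}
On every instance, under the exact meter, Wait-UCB satisfies
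\[
\liminf_{T\to\infty}\frac{R_T}{\log T}\ge2\sum_{a=(k,j):\,\Delta_a>0}\frac{j\mu_a}{\Delta_a}.
\]
For all $D\ge2$ and $\Delta\le1/6$, there is an instance with minimum gap $\Delta$ on which the right-hand side is at least $KD^3/(9\Delta)$.
\end{theorem}
The proof is in Appendix~\ref{app:wait}. It also shows that if Wait-UCB counts each pull as a sample for all shorter waiting times, its worst-case regret is still $\Omega((KD^2/\Delta)\log T)$.

\section{Algorithms that match the lower bounds}

For each pair $a$, let $A_a$, $W_a$, and $H_a$ be the current sums of $X$, $Y$, and $Y^2$ over its reports. Both algorithms below pull a pair of largest index in every epoch. Neither knows $g$, $\Delta$, or the meter.

\subsection{Gate-UCB}

Put $\ell:=\log(6T^5)$ and $W_{k,0}:=0$. Call $a=(k,j)$ \emph{plausible} at level $x\in(0,1]$ if
\begin{equation}\label{eq:plausible}
xW_a-A_a\le2\sqrt{\ell\,(xW_a+x^2H_a)}+10(1+xj)\ell ,
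\end{equation}
and \emph{open} at level $x$ if
\begin{equation}\label{eq:open}
xj\le10+4\log\Bigl(1+\frac{W_{k,j-1}}{j\ell}\Bigr).
\end{equation}
Each condition holds for small $x$ and remains true when $x$ decreases; for \eqref{eq:plausible}, divide by $x$ to see this. The index of $a$ in \emph{Gate-UCB} is the largest $x\in(0,1]$ at which $a$ is both plausible and open.

Condition~\eqref{eq:plausible} is an upper confidence bound on the rate. Condition~\eqref{eq:open} is the gate: a long waiting time becomes available only after exponentially much time has been billed to its predecessor. A clearly suboptimal predecessor never receives that much time.

\begin{theorem}\label{thm:gap-upper}
In every environment with gap at least $\Delta$, Gate-UCB satisfies
\begin{equation}\label{eq:gate}\tag{GATE}
R_T\le2+45\,\ell\sum_{\substack{a=(k,j):\ \Delta_a>0,\\ gj\le28+8\log(g/\Delta)}}\frac{g(1+gj)}{\Delta_a}
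=\bo\Bigl(\frac{K\LD^2}{\Delta}\log T\Bigr).
\end{equation}
Under the exact meter, $R_T=\bo((K\LD/\Delta)\log T)$. The hidden constants are absolute.
\end{theorem}

The proof is in Appendix~\ref{app:gap-upper}. For comparison, take $K=1$. As converted by \citet{sharoff}, the bounds of \citet{fj} and \citet{xia16} have leading term
\begin{equation}\label{eq:fj}\tag{FJ}
\frac{D^2}{\Delta}\sum_{j}\frac1{\mu_{1,j}}\,\log T ,
\end{equation}
and neither of \eqref{eq:smg} and \eqref{eq:fj} was known to improve on the other in all regimes. Since $g(1+gj)\le2j\le2\min\{j\mu_a,D^2/\mu_a\}$, the bound \eqref{eq:gate} dominates both, term by term, up to a constant. Variance-dependent summands already appear in \citet{cayci20a}. What removes $D$ here is the restricted range of the sum.

\subsection{Grace-Greedy}

Put $b:=\sqrt{T/K}$ and $\lambda:=\log(eT/K)$. The index of $a=(k,j)$ in \emph{Grace-Greedy} is
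\[
\min\Bigl\{\frac{\lambda}{j},\ \frac{A_a}{W_a-b}\Bigr\},
\]
where the second entry is $+\infty$ if $W_a\le b$. Each pair is thus forgiven its first $b$ units of time, and waiting time $j$ is never credited with a rate above $\lambda/j$.

\begin{theorem}\label{thm:mm-upper}
In every environment, Grace-Greedy satisfies $R_T\le1+70\LT\sqrt{KT}$.
\end{theorem}
The proof is in Appendix~\ref{app:mm-upper}.

\section{Conclusion and Future work}

Under the feedback that the analysis of Wait-UCB uses, the factor $D^3$ in its regret can be replaced by $\min\{D,\log(e/\Delta)\}^2$, and by nothing of smaller order. Reaching this rate requires a different algorithm.

Our results also bound the value of the richer feedback discussed by \citet{sharoff}. For $K\ge2$, instances with $\tau\equiv1$ are ordinary bandits, so the classical $\Omega((K/\Delta)\log T)$ and $\Omega(\sqrt{KT})$ lower bounds \citep{lai,auer} hold however much is revealed about delays. In the worst case, such feedback can therefore save a factor of at most $\bo(\LD^2)$ in the first rate and $\bo(\LT)$ in the second.

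Two questions remain. Our hard instances have $g\approx1/2$, and we do not know the optimal rates for each fixed small $g$. Our count of relevant waiting times also uses the fact that they are integers, and it would be interesting to find its analogue for an arbitrary set of waiting times.

\appendix

\section{Proofs of Lemmas~\ref{lem:regret} and~\ref{lem:structure}}\label{app:basic}

All martingales indexed by epochs refer to the filtration generated by the learner's randomness, the tasks, and the reports. For this filtration, $N$ is a bounded stopping time.

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $B$ be the credited reward. Every epoch before $N$ is credited, so
\begin{equation}\label{eq:B1}
\E B\ge\E\sum_{s\le N}r_s-1=g\E t_N-\E\sum_{s\le N}d_{a_s}-1\ge gT-\E\sum_{s\le N}d_{a_s}-1 .
\end{equation}
For $s\le N$ and $a_s=(k_s,j_s)$, put $a'_s:=(k_s,\min\{j_s,T-t_{s-1}\})$. This pair is determined before the task of epoch $s$ is drawn. Applied to that task, it earns exactly the reward credited in epoch $s$. Moreover, the durations of $a'_1,\dots,a'_N$ sum to exactly $T$. Hence
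\begin{equation}\label{eq:B2}
\E B=gT-\E\sum_{s\le N}d_{a'_s}\le gT .
\end{equation}
By \eqref{eq:B1} and \eqref{eq:B2}, the value of the best constant policy lies in $[gT-1,gT]$. Part (i) now follows from \eqref{eq:B1}.

For part (ii), suppose $t_n\le T-D_0$. Then $n<N$, and $d_{a'_s}=d_{a_s}$ for all $s\le n$, because all waiting times of at least $D_0$ are equivalent. Apply \eqref{eq:B2} and discard the remaining terms, which are nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
We drop the index $k$, put $\rho_0:=0$, and write $S(t)=\Pr(\tau>t)$, so that $\mu_i=\sum_{t<i}S(t)$.

(i) Put $F_i:=\mu_j-\mu_i-d_j/g$. For $i<j$, the bounds $V\le1$ and $\rho_i\le g\mu_i$ give
\[
S(i)\ge\rho_j-\rho_i\ge g\mu_j-d_j-g\mu_i=gF_i .
\]
Therefore $F_{i+1}=F_i-S(i)\le(1-g)F_i$. Since $F_0\le\mu_j$, the claim follows.

(ii) If $i=j$ or $gi\le1$, the claim follows from $\Delta_j=0$ or $\Delta_i\le g$, respectively. Suppose $i<j$ and $gi>1$. Since $d_j=0$,
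\[
d_i=(\rho_j-\rho_i)-g(\mu_j-\mu_i)\le S(i).
\]
Monotonicity of $S$ and part (i) give
\[
\frac i2\,S(i)\le\mu_j-\mu_{\lceil i/2\rceil}\le e^{-gi/2}\mu_j ,
\]
so $d_i\le2ge^{-gi/2}\mu_j$. Part (i) also gives $\mu_i\ge(1-e^{-1})\mu_j\ge\mu_j/2$, which proves this case. Finally, for $i=j+1$,
\[
d_{j+1}\le gS(j)\le g(\mu_j-\mu_{j-1})\le ge^{-g(j-1)}\mu_j .
\]
Thus $\Delta_i\le ge^{-g(i-2)/2}\le4ge^{-gi/2}$.

(iii) We have $\E[\min\{\tau,j\}^2]=\sum_{t<j}(2t+1)S(t)\le2\sum_{i<j}(\mu_j-\mu_i)$. Now sum the bound in part (i).
\end{proof}

\section{Proofs of Lemmas~\ref{lem:hard} and~\ref{lem:info}}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
For $0\le m<M$, the base law has mass $6^{-m}/3$ at $2m+1$ and mass $6^{-m}/2$ at $2m+2$. Each of these is at least $2\sigma$. The spreads remove at most $\sigma^3$ from any point, and they remove nothing from the point $1$. Hence the laws are well defined, and in every hard instance
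\begin{equation}\label{eq:atoms}
\Pr(\tau=1)\ge\tfrac13,\qquad\Pr(\tau=2)\ge\tfrac12-\sigma^3,\qquad\Pr(\tau=t)\ge\sigma\ \ (t\le2M),\qquad S(2M)=\sigma .
\end{equation}
Spreads preserve the mean delay, which is $2(1-\sigma)+3\sigma\le3$.

(i) Under the base law, $\rho_{2m}=1-6^{-m}$ and $\mu_{2m}=2(1-6^{-m})$. By \eqref{eq:spread}, a hard instance has $\mu_{k,j}=2\rho_{k,j}-\eta_{k,j}$ for even $j\le2M$. Thus $g_{k,j}-1/2=\eta_{k,j}/(2\mu_{k,j})$, where $1\le\mu_{k,j}\le2$.

(ii) Under the base law, $\mu_j/2-\rho_j=6^{-m-1}\ge\sigma$ for $j=2m+1<2M$. For $j=2M+1$, $j=2M+2$, and $j\ge2M+3$, the same quantity equals $\sigma/2$, $\sigma$, and $\sigma/2$. By \eqref{eq:spread}, the spreads reduce it by at most $2\sigma^3\le\sigma/4$. So $\mu_{k,j}/2-\rho_{k,j}\ge\sigma/4$. Both claims follow, since $g\ge1/2$ by part (i).

(iii) Spreads do not change $S$ at even times, so $S(t)\le6^{1-\lfloor t/2\rfloor}$ for all $t$. Hence $\E\tau^2\le C$ for an absolute constant $C$. The martingale $t_n-\sum_{s\le n}\mu_{a_s}$ has variance at most $Cn$, and $\sum_{s\le n}\mu_{a_s}\le3n$. Chebyshev's inequality gives $\Pr(t_n>4n)\le C/n$.

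Apply Lemma~\ref{lem:regret}(ii) with $D_0=2M+3\le T/3$. Since $T-D_0\ge4n$ and $\sum_{s\le n}d_{a_s}\le3n$, we obtain $R_T\ge G_n-3C-1$.
\end{proof}

We will repeatedly use the standard inequality
\begin{equation}\label{eq:chi}
\KL(p\,\|\,q)\le\sum_z\frac{(p(z)-q(z))^2}{q(z)} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Consider waiting time $i\ge2$ of macro-arm $k$. Since $V\equiv1$, the event $X=0$ means that $\tau>i$, which forces $Y=i$. The possible reports are therefore $(0,i)$, $(1,i)$, and $(1,1)$, with respective probabilities
\[
1-\rho_i,\qquad\frac{\mu_i-1}{i-1}-(1-\rho_i),\qquad1-\frac{\mu_i-1}{i-1}.
\]
For $i=1$, the reports are $(0,1)$ and $(1,1)$, with probabilities $1-\rho_1$ and $\rho_1$. In either case, the report law is determined by $(\rho_i,\mu_i)$. By \eqref{eq:spread}, it is unchanged unless $|i-j|\le1$.

For $2\le i\le2M-1$, by \eqref{eq:atoms}, the three probabilities are at least
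\[
\sigma,\qquad\frac{\Pr(\tau=2)}{i-1}\ge\frac1{3(i-1)}\ge\sigma,\qquad\Pr(\tau=1)\ge\frac13 .
\]
For $i=1$, both probabilities are at least $\sigma$.

When $i=j\pm1$, each probability changes by at most $2\eta$, and \eqref{eq:chi} gives the bound $12\eta^2/\sigma$. When $i=j$, only the last two probabilities change, each by $\eta/(j-1)$. Then \eqref{eq:chi} gives
\[
\frac{\eta^2}{(j-1)^2}\bigl(3(j-1)+3\bigr)\le\frac{12\eta^2}{j}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:gap-lower}}\label{app:gap-lower}

We use two standard facts \citep[Lemma~15.1 and Theorem~14.2]{ls}. Fix a learner and two environments with report laws $(p_a)$ and $(p'_a)$. Let $P$ and $P'$ be the resulting laws of the first $n$ pairs and reports. Then
\begin{equation}\label{eq:chain}
\KL(P\,\|\,P')=\sum_a\E_P[N_a(n)]\,\KL(p_a\,\|\,p'_a),
\end{equation}
and, for every event $E$,
\begin{equation}\label{eq:bh}
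P(E)+P'(E^c)\ge\tfrac12\exp\bigl(-\KL(P\,\|\,P')\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gap-lower}]
Put $\Delta_0:=6^{-9}/8$, $\eta:=8\Delta$, and
\[
M:=\min\Bigl\{\Bigl\lfloor\frac{D-3}2\Bigr\rfloor,\ \Bigl\lfloor\frac13\log_6\frac1\eta\Bigr\rfloor\Bigr\}.
\]
Then $M\ge3$, $\eta\le\sigma^3$, and $M$ is at least an absolute constant times $\LD$.

\emph{The instance and its alternatives.} Let $Q$ be the hard instance whose only nonzero spread is $\eta_{1,2}$, chosen so that $g_{1,2}=1/2+\Delta$. Such a value exists in $[2\Delta,4\Delta]$, by Lemma~\ref{lem:hard}(i) and continuity. All other pairs have rate at most $1/2$, with equality for $(1,4)$. So $Q$ has the stated properties.

Fix $k\in[K]$ and $j\in\mathcal J\setminus\{2\}$, and obtain $Q'$ from $Q$ by setting $\eta_{k,j}:=\eta$. In $Q'$, the pair $(k,j)$ has rate at least $1/2+2\Delta$, and every other pair has rate at most $1/2+\Delta$.

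Let $w_j:=j$ if $Q$ carries the rounding meter, and $w_j:=1$ if it carries the exact meter. We claim that $Q'$ has a meter for which
\begin{equation}\label{eq:kls}
\KL(p_a\,\|\,p'_a)\le
\begin{cases}
12\eta^2/w_j&\text{if }a=(k,j),\\
12\eta^2/\sigma&\text{if }a=(k,j\pm1),\\
0&\text{otherwise.}
\end{cases}
\end{equation}
If $Q$ carries the rounding meter, we give $Q'$ the rounding meter too and apply Lemma~\ref{lem:info}. If $Q$ carries the exact meter, we define the meter of $Q'$ as follows.
\begin{itemize}
\item The pairs $(k,j\pm1)$ report exactly. By data processing, \eqref{eq:atoms}, and \eqref{eq:chi}, each has divergence at most $\KL(Q_k\,\|\,Q'_k)\le4\eta^2/\sigma$.
\item The pair $(k,j)$ reports an independent sample from the law obtained from $p_{k,j}$ by moving mass $\eta$ from the report $(1,2)$ to the report $(1,1)$. This keeps the mean of $X$ and lowers the mean of $Y$ by $\eta$, so it is unbiased for $Q'$ by \eqref{eq:spread}. After the move, both reports have mass at least $1/3$, so the divergence is at most $6\eta^2$.
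\item Every other pair $a$ reports an independent sample from $p_a$. This is unbiased because its means are the same in $Q$ and $Q'$.
\end{itemize}
This proves \eqref{eq:kls}.

\emph{Change of measure.} Let $n=\lfloor T/6\rfloor$ and $E:=\{N_{k,j}(n)\ge n/2\}$. In $Q$ we have $G_n\ge P(E)\,n\Delta/2$, and in $Q'$ we have $G_n\ge P'(E^c)\,n\Delta/2$. By consistency and Lemma~\ref{lem:hard}(iii), $P(E)+P'(E^c)=o(T^{\alpha-1})$ for every $\alpha>0$. Hence \eqref{eq:bh} gives
\[
\KL(P\,\|\,P')\ge(1-o(1))\log T .
\]
From here on, all quantities refer to $Q$. We have $d_{k,j}\ge\Delta$. We also have $d_{k,j\pm1}\ge\sigma/4\ge w_j\Delta/\sigma$, because $4w_j\Delta\le M\eta\le M\sigma^3\le\sigma^2$. By \eqref{eq:chain} and \eqref{eq:kls},
\[
\KL(P\,\|\,P')\le\frac{12\eta^2}{w_j\Delta}\sum_{|i-j|\le1}d_{k,i}\E N_{k,i}(n)
=\frac{768\Delta}{w_j}\sum_{|i-j|\le1}d_{k,i}\E N_{k,i}(n).
\]
Combine the last two displays, multiply by $w_j/(768\Delta)$, and sum over $k$ and $j$. Each pair $(k,i)$ appears at most twice, so
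\[
2G_n\ge(1-o(1))\,\frac{K\log T}{768\Delta}\sum_{j\in\mathcal J\setminus\{2\}}w_j .
\]
The sum is $M(M-1)-2\ge M^2/3$ for the rounding meter, and $M-2\ge M/3$ for the exact meter. Lemma~\ref{lem:hard}(iii) completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:mm-lower}}\label{app:mm-lower}

\begin{proof}
Put $n:=\lfloor T/6\rfloor$ and
\[
M:=\min\Bigl\{\Bigl\lfloor\frac{D-3}2\Bigr\rfloor,\ \Bigl\lfloor\frac18\log_6\frac nK\Bigr\rfloor\Bigr\},\qquad
\eta:=\frac M{50}\sqrt{\frac Kn}.
\]
For $C_0$ large enough, $M\ge3$, $T\ge6M+9$, and $M$ is at least an absolute constant times $\LT$. Also $\eta\le M\sigma^4\le\sigma^3$. We will find a hard instance on which
\begin{equation}\label{eq:goal}
G_n\ge\frac{n\eta}{16}=\frac{M\sqrt{Kn}}{800}.
\end{equation}
The theorem then follows from Lemma~\ref{lem:hard}(iii), after increasing $C_0$ to absorb $C_1$.

Let $Q^0$ be the hard instance without spreads. If it has $G_n\ge n\eta$, we are done. Otherwise, by Lemma~\ref{lem:hard}(ii), the expected number of pulls of odd waiting times in the first $n$ epochs is at most $4n\eta/\sigma$ under $Q^0$.

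Let $\mathcal A:=\{(k,j):k\in[K],\ j\in\mathcal J,\ j\ge M-1\}$, so that $|\mathcal A|=K\lceil M/2\rceil\ge2$. For $a\in\mathcal A$, let $Q^a$ have a single spread, of size $\eta$, at $a$. Let $P_0$ and $P_a$ be the laws of the first $n$ pairs and reports under $Q^0$ and $Q^a$. A pair with odd waiting time is adjacent to at most two members of $\mathcal A$. So \eqref{eq:chain} and Lemma~\ref{lem:info} give
\[
\sum_{a\in\mathcal A}\KL(P_0\,\|\,P_a)
\le\frac{12\eta^2}{M-1}\,n+2\cdot\frac{12\eta^2}{\sigma}\cdot\frac{4n\eta}{\sigma}
\le\frac{114\,\eta^2n}{M},
\]
where we used $M-1\ge2M/3$ and $\eta/\sigma^2\le\sigma\le1/M$. The average divergence is therefore at most $228\eta^2n/(KM^2)<1/8$.

By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_a$ is at most $1/4$. Consequently,
\[
\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\E_{P_a}N_a(n)\le\frac n{|\mathcal A|}+\frac n4\le\frac{3n}4 .
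\]
Choose $a$ with $\E_{P_a}N_a(n)\le3n/4$. By Lemma~\ref{lem:hard}, every pair $a'\ne a$ has $d_{a'}\ge\eta/4$ in $Q^a$. Thus $Q^a$ satisfies \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:wait}}\label{app:wait}

In the remaining proofs, we draw in advance an infinite i.i.d.\ sequence of tasks and reports for each pair. The $n$th pull of the pair uses the $n$th entry.

\begin{proof}
The index of Wait-UCB does not depend on $T$, so we may run it forever. We work on the almost sure event that, for every pair $a$, the empirical ratio of its first $m$ entries tends to $g_a$ as $m\to\infty$.

Given $n$, take a pair that is pulled most often during the epochs in $(n/2,n]$, and let $s+1$ be the epoch of its last pull there. This pair has at least $n/(2KD)-1$ earlier pulls, so its index after epoch $s$ is at most $g+o(1)$ as $n\to\infty$. Its index is the largest one, and $(\sqrt{j-1}+1)^2\ge j$. Hence every $a=(k,j)$ satisfies
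\[
\hat g_a(s)+\sqrt{\frac{2j\log s}{N_a(s)}}\le g+o(1).
\]
Since $\hat g_a(s)\ge0$, this forces $N_a(s)\to\infty$, and so $\hat g_a(s)\to g_a$. If $\Delta_a>0$, it follows that $\liminf_nN_a(n)/\log n\ge2j/\Delta_a^2$.

Now take $n=\lfloor T/D\rfloor-1$, so that $t_n\le T-D$ always holds. Lemma~\ref{lem:regret}(ii) and Fatou's lemma give the first claim.

For the second claim, let every macro-arm have $(V,\tau)$ equal to $(6\Delta,1)$ or $(0,D)$, each with probability $1/2$. Then $\mu_{k,j}=(j+1)/2$ and $g_{k,j}=6\Delta/(j+1)$. The gaps for $j\ge2$ lie in $[\Delta,3\Delta)$, and the gap for $j=2$ equals $\Delta$. The lower bound is at least
\[
K\sum_{j=2}^D\frac{j(j+1)}{3\Delta}\ge\frac{KD^3}{9\Delta}.\qedhere
\]
\end{proof}

If each pull is also counted as a sample for all shorter waiting times, the same argument bounds the number of samples of each pair from below. The samples of $(k,D)$ all come from its own pulls. The terms with $j=D$ therefore remain, and they sum to at least $KD(D+1)/(3\Delta)$.

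\section{Proof of Theorem~\ref{thm:gap-upper}}\label{app:gap-upper}

We use Bernstein's inequality in the following form. Suppose $\xi_1,\dots,\xi_n$ are i.i.d., lie in an interval of length $B$, and have mean $m$ and variance at most $v$. Then, with probability at least $1-2e^{-\ell}$,
\[
\Bigl|\sum_{i\le n}\xi_i-nm\Bigr|\le\sqrt{2nv\ell}+B\ell .
\]
If $\xi_i\in[0,B]$, we may take $v=Bm$, and the right-hand side is at most $nm/2+2B\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:gap-upper}]
If every pair is optimal, Lemma~\ref{lem:regret}(i) gives $R_T\le1$. So assume that some pair is suboptimal, in which case $\Delta\le g$. For $a=(k,j)$, put
\[
h_a:=1+gj,\qquad v_a:=\E[gY+g^2Y^2],\qquad\Psi_a:=gW_a+g^2H_a .
\]
The variable $gY-X$ has mean $d_a$ and lies in $[-1,gj]$. Its second moment is at most $g^2\E Y^2+\rho_a\le v_a$. Also $gY+g^2Y^2\in[0,h_a^2]$ and $Y\in[0,j]$.

By a union bound, outside an event of probability at most $6KDTe^{-\ell}\le T^{-2}$, the sums over the first $n$ reports of $a$ satisfy, for all $a$ and all $n\le T$,
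\begin{align}
|gW_a-A_a-nd_a|&\le\sqrt{2nv_a\ell}+h_a\ell,\label{eq:b1}\\
|\Psi_a-nv_a|&\le nv_a/2+2h_a^2\ell,\label{eq:b2}\\
|W_a-n\mu_a|&\le n\mu_a/2+2j\ell.\label{eq:b3}
\end{align}
Since $\sum_{s\le N}d_{a_s}\le TD\le T^2$, the exceptional event contributes at most $1$ to the bound in Lemma~\ref{lem:regret}(i). We now work outside it and consider only epochs $s\le N$.

\emph{Step 1: if $a$ is not plausible at level $g$, then $\Delta_a>0$ and $W_a\ge\ell/\Delta_a$.}
Let $n$ be the current number of reports of $a$. By \eqref{eq:b2}, $nv_a\le2\Psi_a+4h_a^2\ell$. Substituting this into \eqref{eq:b1} gives
\[
gW_a-A_a\le nd_a+2\sqrt{\ell\Psi_a}+4h_a\ell .
\]
If \eqref{eq:plausible} fails at $x=g$, then $nd_a>6h_a\ell$, and in particular $\Delta_a>0$. Since $j\le h_a/\Delta_a$, inequality \eqref{eq:b3} gives $W_a\ge3h_a\ell/\Delta_a-2j\ell\ge\ell/\Delta_a$.

\emph{Step 2: every pulled pair is plausible and open at level $g$ when it is pulled.}
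By monotonicity in the level, it suffices to show that some pair is plausible and open at level $g$. Let $(k,j^*)$ be optimal. It is plausible at level $g$ by Step 1. Let $j\le j^*$ be the least waiting time for which $(k,j)$ is plausible at level $g$, and put $z:=gj$.

If $z\le10$, then $(k,j)$ is open. Otherwise $j\ge2$, and Step 1 and Lemma~\ref{lem:structure}(ii) give $W_{k,j-1}\ge\ell e^{(z-1)/2}/(4g)$. Using $\log(4z)\le z/4+2$, we obtain
\[
\log\frac{W_{k,j-1}}{j\ell}\ge\frac{z-1}2-\log(4z)\ge\frac z4-\frac52 .
\]
This implies \eqref{eq:open} at $x=g$.

\emph{Step 3: the regret from one pair.}
Let $a$ be a suboptimal pair that is pulled at least once, and put $n:=N_a(N)-1$. By Step 2, $a$ is plausible at level $g$ after $n$ pulls. Together with \eqref{eq:b1} and \eqref{eq:b2}, this gives
\begin{align*}
nd_a&\le2\sqrt{\ell\bigl(\tfrac32nv_a+2h_a^2\ell\bigr)}+\sqrt{2nv_a\ell}+11h_a\ell\\
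&\le4\sqrt{nv_a\ell}+14h_a\ell
\ \le\ \frac{nd_a}2+\frac{8v_a\ell}{d_a}+14h_a\ell .
\end{align*}
The last pull adds $d_a\le gj\le h_a\ell$, so
\begin{equation}\label{eq:onepair}
N_a(N)\,d_a\le(16v_a/d_a+29h_a)\,\ell .
\end{equation}
Since $Y\le j$, we have $v_a\le g\mu_ah_a$. Since also $\Delta_a\le g$, we conclude that
\begin{equation}\label{eq:onepair2}
N_a(N)\,d_a\le\frac{45gh_a\ell}{\Delta_a},\qquad\text{and}\qquad W_a\le\frac{70gh_a\ell}{\Delta_a^2}\ \text{ at all times}.
\end{equation}
The second bound follows from the first, \eqref{eq:b3}, and $j\le gh_a/\Delta_a^2$. Both bounds hold trivially for a suboptimal pair that is never pulled.

\emph{Step 4: a suboptimal pair $(k,j)$ is pulled only if $gj\le z_0:=28+8\log(g/\Delta)$.}
We may assume $gj>10$, so that $j\ge2$. If $(k,j-1)$ is optimal, Lemma~\ref{lem:structure}(ii) gives $\Delta\le4ge^{-gj/2}$, and the claim follows. If $(k,j-1)$ is suboptimal, then \eqref{eq:onepair2} gives
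\[
\frac{W_{k,j-1}}{j\ell}\le\frac{70g(1+gj)}{j\Delta^2}\le\frac{77g^2}{\Delta^2}.
\]
By Step 2, $(k,j)$ is open at level $g$ when pulled. Hence $gj\le10+4\log(78g^2/\Delta^2)\le z_0$.

\emph{Step 5: summation.}
The inequality in \eqref{eq:gate} follows from Lemma~\ref{lem:regret}(i), \eqref{eq:onepair2}, and Step 4. Put $J:=\min\{D,z_0/g\}$, and note that $gJ\le28\LD$. The sum in \eqref{eq:gate} has at most $KJ$ terms, each at most $g(1+gJ)/\Delta$. It is therefore $\bo(K\LD^2/\Delta)$.

Under the exact meter, Lemma~\ref{lem:structure}(iii) gives $v_a\le3g\mu_a+2gjd_a$. Then \eqref{eq:onepair} yields
\[
N_a(N)\,d_a\le(77g/\Delta+61gj)\,\ell .
\]
By Step 4, every suboptimal pair that is pulled has $gj\le z_0\le28g/\Delta$. Each of these at most $KJ$ pairs thus contributes $\bo(g\ell/\Delta)$, for a total of $\bo(K\LD\ell/\Delta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mm-upper}}\label{app:mm-upper}

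\begin{proof}
Write $\Lambda:=\LT=\min\{D,\lambda\}\ge1$, and note that $\lambda=1+2\log b$.

\emph{Step 1: a comparison pair.}
Let $(k,j^*)$ be optimal, and put $i:=\min\{j^*,\lfloor\lambda/g\rfloor\}\ge1$. Let $\gamma:=g_{k,i}$ and $\mu:=\mu_{k,i}$. Then $\gamma i\le gi\le\Lambda$. If $i<j^*$, then $gi\ge\lambda-1=2\log b$. So, by Lemma~\ref{lem:structure}(ii), in all cases
\begin{equation}\label{eq:trunc}
g-\gamma\le4/b .
\end{equation}
Let $A^{(n)}$ and $W^{(n)}$ be the sums of $X$ and $Y$ over the first $n$ entries for $(k,i)$. Define
\[
u:=\min\Bigl\{\gamma,\ \inf_{n:\,W^{(n)}>b}\frac{A^{(n)}}{W^{(n)}-b}\Bigr\}\in[0,1].
\]
Since $\lambda/i\ge\gamma$, the index of $(k,i)$ is always at least $u$. Hence every pair has index at least $u$ when it is pulled.

\emph{Step 2: $u$ is close to $\gamma$.}
We show that
\begin{equation}\label{eq:l2}
\bigl(\E(\gamma-u)^2\bigr)^{1/2}\le12\Lambda/b .
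\end{equation}
This is trivial if $\gamma=0$. Otherwise, fix $y\in[\gamma/2,\gamma)$ and put $\theta:=(\gamma-y)/(2\gamma\Lambda)$. For a report of $(k,i)$, let $\xi:=yY-X$. Then
\[
\theta\xi\le\theta\Lambda\le1,\qquad\E\xi=-(\gamma-y)\mu,\qquad\E\xi^2\le\gamma^2i\mu+\gamma\mu\le2\gamma\Lambda\mu .
\]
The inequality $e^z\le1+z+z^2$, valid for $z\le1$, now gives $\E e^{\theta\xi}\le1$. Thus $\exp(\theta(yW^{(n)}-A^{(n)}))$ is a nonnegative supermartingale in $n$ that starts at $1$.

If $u<y$, then $yW^{(n)}-A^{(n)}>yb$ for some $n$. By Ville's maximal inequality,
\[
\Pr(u<y)\le e^{-\theta yb}\le e^{-(\gamma-y)b/(4\Lambda)} .
\]
Take $y=\gamma-z$ for $0<z\le\gamma/2$, and $y=\gamma/2$ for $\gamma/2<z<\gamma$. Since $u\ge0$, it follows that $\Pr(\gamma-u>z)\le e^{-zb/(8\Lambda)}$ for all $z>0$. Integrating gives $\E(\gamma-u)^2\le128\Lambda^2/b^2$, which proves \eqref{eq:l2}.

\emph{Step 3: a pathwise bound.}
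Let $A$ and $W$ be the sums of $X$ and $Y$ over all epochs $s\le N$. We claim that
\begin{equation}\label{eq:path}
uW-A\le(\Lambda/b)W+2K\Lambda b .
\end{equation}
This is immediate if $u\le\Lambda/b$, so suppose $u>\Lambda/b$.

Every pulled pair $a=(k',j)$ has $uj\le\lambda$ by Step 1, and it has $uj\le D$ because $u\le1$. Hence $j\le\Lambda/u<b$, and at most $K\Lambda/u$ distinct pairs are pulled. Just before the last pull of $a$, its index is at least $u$, so $uW_a-A_a\le ub$. After that pull, $uW_a-A_a\le u(b+j)\le2ub$. Summing over the pulled pairs proves \eqref{eq:path}.

\emph{Step 4: taking expectations.}
Let $Y_s$ be the duration reported in epoch $s$, and write $W=t_N+\sum_{s\le N}(Y_s-c_s)$. We have $t_N\le T+D\le2T$. The terms $Y_s-c_s$ are martingale differences whose conditional second moments are at most $2D\mu_{a_s}$. Their stopped sum therefore has second moment at most $2D\E t_N\le4T^2$. Hence $(\E W^2)^{1/2}\le4T$.

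Because the reports are unbiased, $\E\sum_{s\le N}d_{a_s}=\E[gW-A]$. By \eqref{eq:trunc}, \eqref{eq:l2}, \eqref{eq:path}, and the Cauchy--Schwarz inequality,
\begin{align*}
\E[gW-A]&=(g-\gamma)\E W+\E[(\gamma-u)W]+\E[uW-A]\\
&\le(4+12+1)\,\frac\Lambda b\cdot4T+2K\Lambda b\ =\ 70\Lambda\sqrt{KT}.
\end{align*}
Lemma~\ref{lem:regret}(i) completes the proof.
\end{proof}

\end{document}
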